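# Hierarchical Clustering with Conflicting Constraints: The Noise Threshold via Look-Ahead Rounding and Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who guides a hierarchical clustering with must-links and cannot-links on each of $\ell$ layers will usually supply some conflicting constraints. We ask how many conflicts an efficient algorithm can tolerate while still meeting a prescribed share of the constraints.

We answer in two steps. First, we round a semidefinite relaxation by a procedure that occasionally revises a coarse split after looking at finer layers. Then, a martingale argument shows that no rounding can do substantially better, and this yields matching Unique Games hardness.

For every fixed nontrivial target, the tolerable fraction of conflicts is $\ell^{-2}\exp(\Theta(\sqrt{\ln \ell}))$, whatever the number of data points.

## I. Introduction

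Prior knowledge about a hierarchy often comes layer by layer: two words share a topic, but not a sub-topic. Mauduit and Simonetto [1] model such knowledge by *layer-based constraints*. They treat the constraints as soft, since they may conflict, and their algorithm aims at satisfying 75% of those of each layer. This leaves a basic question open. When can such a target be reached efficiently, by any method?

We number the layers from the root down. A *hierarchy* is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_\ell$ of the data, each refining the previous one. A *horizontal* constraint asks that two points be together (must-link) or apart (cannot-link) in a given layer. A *vertical* constraint asks that they be together in layer $t$ and apart in layer $t+1$. Constraints have nonnegative weights summing to one. The *violation* of a hierarchy is the weight of the constraints it fails, and $\mathrm{opt}$ is the least possible violation.

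If $\mathrm{opt}=0$, connected components solve the problem. We determine how large $\mathrm{opt}$ can be before a given target becomes intractable. **First**, we improve on cutting every layer with random hyperplanes, whose direct analysis tolerates $\mathrm{opt}\approx\ell^{-2}$. Modifying the cuts where two of them meet gains a factor $\exp(\Theta(\sqrt{\ln\ell}))$. **Second**, we prove that this gain has the best possible order.

**Related work.** With one layer, the problem is correlation clustering on general graphs, whose semidefinite rounding goes back to [2], [3]. With many layers, it is a weighted ultrametric fitting problem. Linear programming gives $O(\log N\log\log N)$-approximations for weighted ultrametric fitting on $N$ points [4], [5]. Constant factors are known when all pairs are specified and equally weighted [5]–[7]. None of these results gives a guarantee independent of $N$ for sparse constraints.

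The closest hardness result is by Cohen-Addad, Fan, Lee and de Mesmay [5, Thm. 5.1]. Under the Unique Games Conjecture [8], they rule out every constant-factor approximation for maximizing the weight of exactly fitted distances, which are our vertical constraints. Like us, they use a dictatorship test over a tree, in the framework of [9], [10]. Their theorem does not relate the conflict rate to the depth. Constraints on the tree topology, without layers, are approximation resistant [11]. For finite domains, Raghavendra [12] identifies an optimal relaxation, but not its performance.

Our analysis concerns partitions with small boundary. Tilings of $\mathbb R^\ell$ can have area $O(\sqrt\ell)$, against $\Theta(\ell)$ for cubes [13], while permutation symmetry only allows $\Theta(\ell/\sqrt{\log\ell})$ [14]. Our restriction is different: coarse clusters must be almost determined by the early coordinates.

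**Contributions.** We call a problem *UG-hard* if it is NP-hard under the Unique Games Conjecture, a proof of which was recently announced [15].

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for every $\delta\in(0,1)$ and $\ell\ge\ell_0(\delta)$.*

*(a) A randomized algorithm, polynomial in the input size and in $\ell$, achieves expected violation at most $\delta$ whenever*
$$\mathrm{opt}\le \ell^{-2}\exp\big(c\sqrt{\delta\ln\ell}\big).$$

*(b) Let*
$$\varepsilon=\ell^{-2}\exp\big(C(1-\delta)^{-3}\sqrt{\delta\ln\ell}\big).$$
*With $\ell$ layers and only vertical constraints, it is UG-hard to distinguish $\mathrm{opt}\le\varepsilon$ from $\mathrm{opt}>\delta$. With only horizontal constraints, it is UG-hard to distinguish $\mathrm{opt}\le\varepsilon$ from $\mathrm{opt}>\delta/2$.*

Half of the horizontal weight can always be satisfied, by merging everything or nothing. The theorem therefore covers every nontrivial target for both kinds of constraints.

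## II. Step I: Look-Ahead Rounding

### A. Problem description

Attach an independent standard Gaussian $g_A$ to each node $A$ of the infinite binary tree, and identify nodes with binary strings. A *greedy step* from $A$ moves to the child given by the sign of $g_A$. If every variable is rotated by a small angle $\theta$, a greedy path of length $2^j$ changes with probability about $2^j\theta$.

We want a less sensitive path whose prefixes still depend little on deeper variables. The idea is the classical Steiner move: pulling a T-junction towards a Y-junction saves boundary to first order, and displaces volume only to second order. At each dyadic scale we save a fraction of order $\eta$ of the boundary, with an error probability of order $\eta^2$.

### B. Merging two blocks

Fix $\kappa=1/200$ and a small $\eta>0$. Put
$$\lambda_j=(2-\kappa\eta/2)^j,\quad r_j=\eta/\lambda_j,\quad R_j=10r_j,\quad V_j=(1+33\kappa^2\eta)^j .$$
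Let $\xi_{A,j}$ be independent and uniform on $[r_j,2r_j]$. We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

The procedure $\mathsf{Block}(A,j)$ returns $(w,\bar w,D,M)$. Here $w$ is a path of length $2^j$ from $A$, and $\bar w\ne w$ is a runner-up. Informally, $D$ measures the distance to a boundary and $M$ the distance to a junction.

> **Algorithm 1 ($\mathsf{Block}$).** At level $0$, return the greedy bit, the other bit, $D=|g_A|\wedge R_0$ and $M=R_0$. At level $j+1$, write $r=r_j$, $R=R_j$, $\xi=\xi_{A,j}$, and proceed as follows.
>
> 1. *Left call:* $(w,\bar w,D,M)=\mathsf{Block}(A,j)$.
> 2. *Right calls:* $(z,\bar z,v,m)=\mathsf{Block}(Aw,j)$ and $(z',\bar z',v',m')=\mathsf{Block}(A\bar w,j)$.
> 3. Set
> $$\rho=\big(\xi-(R-M)-(D-r)_+\big)_+,\quad u=D-\kappa(\rho-v)_++\kappa(\rho-v')_+,\quad d=|u|.$$
> 4. If $u\ge0$, let $(w^*,z^*,\bar z^*,v^*,m^*)=(w,z,\bar z,v,m)$ and $o=\bar wz'$. Otherwise *swap*: take $(\bar w,z',\bar z',v',m')$ and $o=wz$.
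> 5. Return the path $w^*z^*$. The runner-up is $w^*\bar z^*$ if $v^*<d$, and $o$ otherwise. The new margins are
> $$D^+=\min\{d,v^*,R_{j+1}\},\qquad M^+=\min\{M,\,m^*,\,\max(d,v\wedge v'),\,R_{j+1}\}.$$

We will use repeatedly that $R_{j+1}\le 6r$ and
$$\rho>0\ \Longrightarrow\ D<3r,\quad d<4r,\quad M>8r. \tag{1}$$

**Proposition 1.** *Fix the variables $\xi$. As functions of $g$, the margins are continuous and piecewise affine, and $0\le D\le M\le R_j$. The path $w$ is locally constant on $\{D>0\}$. The unordered pair $\{w,\bar w\}$ is locally constant on $\{D<M\}$.*

*Proof.* We use induction, level $0$ being clear. Finitely many affine comparisons are made, so the outputs are piecewise affine. By (1) we have $d\le M$, and hence $D^+\le M^+$.

Near a point with $D<M$, the left pair is a fixed set $\{p,p'\}$. Give $D$ and $u$ the sign $+$ where $w=p$, and $-$ where $w=p'$. The signed $D$ is continuous, so the signed $u$ is too, and its sign determines $w^*$. Near a point with $D=M$, (1) gives $\rho=0$ and $u=D$. Thus $d$ is continuous everywhere, and $w^*$ is locally constant on $\{d>0\}$.

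It follows that $v^*$ and $m^*$ are continuous on $\{d>0\}$. Since $0\le D^+\le d$, the function $D^+$ is continuous. The new path is locally constant on $\{D^+>0\}$.

We turn to $M^+$. Where $D<M$, the function $v\wedge v'$ is continuous. The quantity $m^*\wedge\max(d,v\wedge v')$ lies between $v\wedge v'$ and $\max(d,v\wedge v')$, so it is continuous even where $d=0$. At a point with $D=M$, the quantity $M\wedge\max(d,v\wedge v')$ is squeezed between $D$ and $M$. There, either $m^*$ is continuous or $M=0$. Hence $M^+$ is continuous.

Finally, let $D^+<M^+$. If $v^*<d$, then $v^*<m^*$, so $w^*$ and $\{z^*,\bar z^*\}$ are locally constant. Otherwise $d<M$ and $d<v\wedge v'$. Then $D<M$ by (1), and the new pair $\{wz,\bar wz'\}$ is locally constant. ∎

Gradients below are taken in $g$ and exist almost everywhere. Two piecewise affine functions have the same gradient almost everywhere on the set where they agree. For $Z\ge0$, let $\langle Z;Y\rangle(s)$ be the density of the measure $\mathbb E[Z\mathbf 1_{Y\in\cdot}]$ on $[0,R_j)$. A bound on a density includes its existence. At level $j$, put
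$$W=1+(|\nabla D|^2+|\nabla M|^2)/V_j .$$

**Proposition 2.** *There are absolute constants $K,K',\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $K'J\eta^2\le1/4$, then for each $j\le J$ there is $\alpha_j\in(0,\lambda_j]$ such that, for $0\le s,x<R_j$,*
$$|\langle1;D\rangle(s)/\alpha_j-1|\le K'j\eta^2+K\lambda_js, \tag{2}$$
$$\langle|\nabla D|^2;D\rangle(s)\le\alpha_jV_j(1+K\lambda_js), \tag{3}$$
$$\langle W\mathbf 1_{M\le x};D\rangle(s)\le K\alpha_j\lambda_jx. \tag{4}$$
*Moreover, each call of level at most $J$ swaps with probability at most $8\eta^2$.*

*Proof.* Level $0$ holds with $\alpha_0=\sqrt{2/\pi}$. For the induction, drop the index $j$ and mark level $j+1$ by $+$. Constants in $O(\cdot)$ are absolute, and those in $O_K(\cdot)$ depend only on $K$. We choose $K$ large, then $K'$ large, then $\eta_0$ small.

We have $\alpha r\le\eta$, and we may assume $10K\eta\le1/4$. The induction hypotheses give
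$$\tfrac\alpha2\le\langle1;D\rangle\le2\alpha,\quad \langle|\nabla D|^2;D\rangle\le2\alpha V,\quad \langle W\mathbf 1_{M<R};D\rangle\le10K\eta\alpha .$$
Gradients vanish almost everywhere on level sets. Hence $\langle W;D\rangle=O(\alpha)$ and $\mathbb EW=O(1)$.

The three calls use disjoint variables. The *right data* $(v,m,|\nabla v|,|\nabla m|)$ and their primed version are therefore independent copies of $(D,M,|\nabla D|,|\nabla M|)$. They are independent of the left call and of $\xi$. A swap requires $D<r$ and $v<2r$, so it has probability at most $8\eta^2$. Let $W_\Sigma$ be the sum of $W$ and its two right copies. Both $W^+$ and $|\nabla d|^2/V$ are $O(W_\Sigma)$.

Put $\gamma=\Pr[D<\kappa\xi]$ and $\alpha^+=\alpha(2-\gamma)$. Then $\kappa\eta\alpha/(2\lambda)\le\gamma\le4\kappa\eta$. The map $y\mapsto y(2-\kappa\eta y/(2\lambda))$ increases on $[0,\lambda]$, so $\alpha^+\le\lambda^+$. Also $\alpha^+\lambda^+\ge3.5\,\alpha\lambda$.

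*Two rough bounds.* Let $Z\ge0$ depend only on the left call, with $\langle Z;D\rangle\le p_0$. Conditionally on the right data,
$$\langle Z;d\rangle=O(p_0). \tag{5}$$
To see this, count the positive terms among $(\rho-v)_+$ and $(\rho-v')_+$. With none, $d=D$. With two, $d=|D+\kappa(v-v')|$ and $D<3r$. With one, $D<3r$ and $u$ has slope $\pm\kappa$ in $\xi$. Integrating over $\xi$ then gives a density of at most $(2/(\kappa r))\,\mathbb E[Z\mathbf 1_{D<3r}]=O(p_0)$.

Let $\mathcal J_x=\{d\le x,\ v\wedge v'\le x\}$ for $x<R$. By (5) and independence,
$$\langle W_\Sigma\mathbf 1_{\mathcal J_x};Y\rangle=O(\alpha^2x)\qquad\text{for }Y\in\{d,v,v'\}. \tag{6}$$

*Proof of (4).* Let $M^+\le x<R^+$. The event $\mathcal J_x$ contributes $O(\alpha^2x)$ by (6). Outside it there are two cases.

- If $M\le x$, then $\rho=0$ and $d=D\le x$. Thus $v\wedge v'>x$ and $(D^+,M^+)=(D,M)$. This case contributes at most $K\alpha\lambda x$.
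- Otherwise $m^*\le x$. Thus $d>x$ and $(D^+,M^+)=(v^*,m^*)$. A swap requires $D<r$, so this case contributes at most $(1+2\eta)K\alpha\lambda x$.

For large $K$, the sum is at most $K\alpha^+\lambda^+x$.

*Proof of (2) and (3).* Let $\phi(Y)$ denote either $1$ or $|\nabla Y|^2/V$, and put $p=\langle\phi(D);D\rangle$. For $s<R^+$,
$$\langle\phi(D^+);D^+\rangle(s)\le\langle\phi(d);d\rangle(s)+\langle\phi(v^*);v^*\rangle(s). \tag{7}$$
When $\phi=1$, the two sides differ by the density of $\max(d,v^*)$, which is $O(\alpha^2s)$ by (6).

The last term of (7) equals
$$p(s)\big(1-\Pr[\text{swap}\mid v=s]+\Pr[\text{swap}\mid v'=s]\big).$$
The second probability is $O(\eta^2)$. For the first, discard the events $\{D<r,M<R\}$ and $\{D<r,v'<2r\}$, whose probability is $O_K(\eta^2)$. Elsewhere, a swap occurs exactly when $D<\kappa(\xi-s)$. Hence
$$\langle\phi(v^*);v^*\rangle(s)=p(s)\big(1-\gamma+O(\lambda s)+O_K(\eta^2)\big). \tag{8}$$

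For the other term, suppose first that $s\ge r/2$. We have $d=D$ unless $v\wedge v'<2r$. By (5), and since $\eta\le2\lambda s$,
$$\langle\phi(d);d\rangle(s)=p(s)+O(\alpha\eta)=p(s)+O(\alpha\lambda s). \tag{9}$$

Suppose now that $s<r/2$. Put $\Delta=\kappa(\xi-v)_+-\kappa(\xi-v')_+$ and $d^\circ=|D-\Delta|$. If $d\wedge d^\circ<r/2$, then $D<r$. In that case $d=d^\circ$, unless both $M<R$ and $v\wedge v'<2r$. This exceptional event contributes $O_K(\alpha\eta^2)$ to either weighted density. For $d$, this follows from (5) with $Z=W\mathbf 1_{M<R}$. For $d^\circ$, it follows by conditioning on $\xi$ and the right data.

The shift $\Delta$ is symmetric and independent of the left call, and $\mathbb E|\Delta|=O(\eta r)$. Therefore
$$\langle\phi(D);d^\circ\rangle(s)=\tfrac12\,\mathbb E\big[p(|\Delta+s|)+p(|\Delta-s|)\big]. \tag{10}$$
Since $\lambda\mathbb E|\Delta|=O(\eta^2)$, this obeys the bounds assumed for $p(s)$, up to $O_K(\alpha\eta^2)$.

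Finally, $|\nabla d^\circ|^2=|\nabla D|^2+|\nabla\Delta|^2$, because these gradients involve disjoint variables. The additional term satisfies
$$\langle|\nabla\Delta|^2;d^\circ\rangle\le4\alpha\,\mathbb E|\nabla\Delta|^2\le4\alpha\cdot2\kappa^2\cdot4\alpha Vr\le32\kappa^2\eta\,\alpha V. \tag{11}$$

Insert (8)–(11) in (7) and divide by $\alpha^+=\alpha+\alpha(1-\gamma)$. The relative error in (2) becomes at most $K'j\eta^2+O_K(\eta^2)+(K+O(1))\lambda s$. The left side of (3) becomes at most
$$\alpha^+V\big(1+32\kappa^2\eta+O_K(\eta^2)+(K+O(1))\lambda s\big).$$
As $\lambda^+\ge1.9\lambda$, our choice of constants closes the induction. ∎

**Proposition 3.** *Assume the conditions of Proposition 2. Let $(g_A,g'_A)$ be independent pairs of jointly Gaussian standard variables, with correlations $\cos\theta_A$, where $0\le\theta_A\le\theta$. Run a block of level $j\le J$ on $g$ and on $g'$, with the same $\xi$. The two paths differ with probability at most $2\theta\,2^je^{-j\kappa\eta/8}$.*

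*Proof.* We count boundary crossings along a rotation, as in [16]. Join $g$ to $g'$ by
$$g_A(\tau)=g_A\cos(\tau\theta_A)+y_A\sin(\tau\theta_A),\qquad 0\le\tau\le1,$$
where $y$ is an independent standard Gaussian family. Each $g(\tau)$ is standard Gaussian. Its velocity is independent of it, with covariance at most $\theta^2I$.

If the paths differ, $D$ vanishes somewhere on this curve, by Proposition 1. For small $s>0$, either $D(g)<s$, or $D\wedge s$ has variation at least $s$ along the curve. The probability is thus at most
$$\Pr[D<s]+\frac\theta s\,\mathbb E\big[|\nabla D|\mathbf 1_{D<s}\big]\le2\alpha_js+2\theta\alpha_j\sqrt{V_j},$$
by Cauchy–Schwarz. Let $s\to0$. Since $\kappa=1/200$, we have $\alpha_j\sqrt{V_j}\le\lambda_j\sqrt{V_j}\le2^je^{-j\kappa\eta/8}$. ∎

### C. Overall algorithm

The relaxation has a unit vector $e_t(x)$ for each point $x$ and layer $t$. The inner products $s_t=\langle e_t(x),e_t(y)\rangle$ of every pair must be nonnegative and nonincreasing in $t$. A must-link costs $1-s_t$, a cannot-link costs $s_t$, and a vertical constraint costs $1-s_t+s_{t+1}$. Assigning orthonormal vectors to clusters shows that the least weighted cost is at most $\mathrm{opt}$.

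Let $h$ be the least power of two with $(2/3)^h\le\delta/4$. Put $J=\lceil\log_2(h\ell)\rceil$ and $\eta=c_0\sqrt{\delta/J}$, where $c_0^2=\min\{1/256,1/(4K')\}$. For large $\ell$, Proposition 2 applies and $h\le J$.

> **Algorithm 2.**
>
> 1. Solve the relaxation.
> 2. Draw the $\xi_{A,j}$ and independent standard Gaussian vectors $G_A$, common to all points.
> 3. For each point $x$, run $\mathsf{Block}(\emptyset,J)$ with $g_A=\langle G_A,e_t(x)\rangle$, where $t=\min\{\ell,1+\lfloor|A|/h\rfloor\}$.
> 4. In layer $t$, group the points whose paths share their first $th$ bits.

Random variables are drawn when first needed. Each point takes $O(3^J)$ calls, so the running time is polynomial. As usual, we neglect the arbitrarily small numerical errors.

*Proof of Theorem 1(a).* Fix $t$ and write $(t-1)h=2^{j_1}+\dots+2^{j_p}$ with decreasing exponents. Define a path $F_t(x)$ by running blocks of levels $j_1,\dots,j_p$ one after another from the root, and then taking $h$ greedy steps. It uses only layers $1,\dots,t$.

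We compare $F_t(x)$ with the actual prefix. Follow the recursion into the half containing the bits of layer $t$, until level $\log_2h$, and from there follow both halves. For a right half, always take the call below $w$. This visits at most $J+h$ calls of positive level. Each starts at a node determined by shallower variables, so each swaps with probability at most $8\eta^2$. If none swaps, the prefix of length $th$ equals $F_t(x)$.

A constraint involves two points and at most two layers. Replacing its prefixes by the paths $F_t$ therefore changes its outcome with probability at most $32(J+h)\eta^2\le\delta/4$.

For a must-link in layer $t$, all relevant angles are at most $\theta=\arccos s_t\le\frac\pi2\sqrt{1-s_t}$. Apply Proposition 3 to each successive block, given that the earlier ones agree. Summing the geometric series gives $\Pr[F_t(x)\ne F_t(y)]\le P\theta$, where
$$P=4\cdot2^Je^{-J\kappa\eta/8}+h\le9h\ell\,e^{-c\sqrt{\delta\ln\ell}},\qquad c=c_0\kappa/8 .$$

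For a cannot-link, the last $h$ steps are random hyperplane cuts [17]. Distinguishing $s_t\le1/2$ from $s_t>1/2$ gives
$$\Pr[F_t(x)=F_t(y)]\le(1-\arccos(s_t)/\pi)^h\le\delta/4+2s_t .$$

A vertical constraint is covered by the sum of these two bounds. By concavity, the expected violation is at most $\delta/2+2\,\mathrm{opt}+\frac\pi2P\sqrt{\mathrm{opt}}$. Under the hypothesis on $\mathrm{opt}$, the last two terms tend to $0$ as $\ell\to\infty$. ∎

## III. Step II: The Limits of Stable Hierarchies

### A. Problem description

Consider a finite rooted tree with all leaves at depth $\ell$, and let $T_s$ be its set of nodes at depth $s$. Let $X=(X_1,\dots,X_\ell)$ consist of independent standard Gaussian vectors of any finite dimensions. Let $f(X)$ be a probability distribution on the leaves, and let $f_B(X)$ be the mass below a node $B$. Assume that every $f_B$ is continuously differentiable, with $|\nabla f_B|\le L$.

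Write $\mathbb E_\tau$ and $\mathrm{Var}_\tau$ for conditioning on $X_{\le\tau}$, and put
$$\mu_\tau(B)=\mathbb E_\tau f_B,\qquad Q(s,\tau)=\sum_{B\in T_s}\mu_\tau(B)^2,\qquad \bar Q=\mathbb EQ .$$
Indices outside $[0,\ell]$ are replaced by the nearest endpoint. Then $Q\in[0,1]$ is nonincreasing in $s$ and a submartingale in $\tau$. The *branching rate* of $f$ is
$$\Gamma(f)=\frac1\ell\sum_{t=0}^{\ell-1}\big[\bar Q(t,t)-\bar Q(t+1,t)\big]=\frac1\ell\sum_{t=0}^{\ell-1}\sum_{B,B'}\mathbb E\big[\mu_t(B)\mu_t(B')\big], \tag{12}$$
where $(B,B')$ runs over ordered pairs of distinct siblings in $T_{t+1}$.

Throughout this section, $\Gamma(f)\ge1-\delta$ and $\ell$ is large in terms of $\delta$. We show that $L$ must be large. Many nodes will have a transition region whose size is inversely proportional to $L$, and these regions will hardly overlap.

For integers $i\ge0$, define the weight of the *lag* $i$ by
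$$\nu(i)=\frac1\ell\sum_{s\in\mathbb Z}\Big(\big[\bar Q(s-1,s+i)-\bar Q(s,s+i)\big]+\big[\bar Q(s,s+i+1)-\bar Q(s,s+i)\big]\Big).$$
All brackets are nonnegative. Write $\nu[x,y)$ for the total weight of the lags in $[x,y)$. By (12), $\sum_{0\le t<\ell}(1-\bar Q(t,t))\le\delta\ell$. Telescoping therefore gives, for $N\le\delta\ell$,
$$\ell\,\nu[0,N)=\sum_{t\in\mathbb Z}\big[\bar Q(t-N,t)+\bar Q(t,t+N)-2\bar Q(t,t)\big]\le2\delta\ell+N\le3\delta\ell. \tag{13}$$

Let $t'$ be uniform in $\{0,\dots,\ell-1\}$ and independent of $X$. Suppose that $s_1\le s_2\le\tau_2\le\tau_1$ differ from $t'$ by fixed integers. Moving from $(s_2,\tau_2)$ to $(s_1,\tau_1)$ by unit steps gives
$$\mathbb E_{t'}\big[\bar Q(s_1,\tau_1)-\bar Q(s_2,\tau_2)\big]\le\nu[\tau_2-s_2,\ \tau_1-s_1), \tag{14}$$
where $\mathbb E_{t'}$ denotes the average over $t'$.

We use the parameters
$$b=\frac{1-\delta}4,\quad J=\log_2\ell,\quad n=1+\Big\lfloor\frac{500\sqrt{\delta J}}{b^2}\Big\rfloor,\quad n'=\frac{1152}{b^3},$$
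$$\beta=\frac{b^2}2\Big(\frac b8\Big)^{2n},\qquad k=\Big\lceil\frac{4(1+\log_2(1/\beta))}b\Big\rceil .$$
Note that $16\le k=O_\delta(\sqrt J)$. Put $a(t)=k\lfloor t/k\rfloor$. A node $B\in T_t$ is *heavy* if $\mu_t(B)\ge b$, and *fresh* if $\mu_{a(t)}(B)<\beta$.

**Proposition 4.** *With probability at least $2b$ over $(t',X)$, some node of $T_{t'}$ is heavy and fresh.*

*Proof.* Give $B\in T_t$ the gain $\mu_t(B)^2-\sum_{B'}\mu_t(B')^2$, where $B'$ runs over its children. The expected total gain is at least $4b\ell$. Nodes that are not heavy contribute at most $b\ell$.

Fix a multiple $a$ of $k$ and condition on $X_{\le a}$. Let $B^*$ be a child of $B$ maximizing $\mu_a$. If $a(t)=a$, the gain of $B$ is at most $2(\mu_t(B)-\mu_t(B^*))$, whose conditional mean is $2(\mu_a(B)-\mu_a(B^*))$.

Sum $\mu_a(B)-\mu_a(B^*)$ over the internal nodes with $\mu_a(B)\ge\beta$. The result is the expected number of such nodes at which a $\mu_a$-random path takes a child other than $B^*$. Each such step at least halves the mass, so this number is at most $1+\log_2(1/\beta)$.

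There are at most $2\ell/k$ values of $a$. Nodes that are not fresh thus contribute at most $b\ell$. Heavy fresh nodes contribute at least $2b\ell$, and the gain at any one depth is at most $1$. ∎

### B. Ready and free nodes

Let $\mathcal S=\{j\in\mathbb Z:k\le2^j\le\delta\ell/8\}$ be the set of *scales*. Two depths $t<t'$ are *at scale* $j$ if $2^{j+1}\le t'-t<2^{j+2}$.

A *schedule* consists of a partition of $\mathcal S$ into at most $n$ intervals, called *epochs*, and a set of at most $n'$ *exceptional* scales. Given a schedule, we make three definitions.

- A node $B\in T_t$ is *settled at scale* $j$, where $j$ lies in the epoch $I$, if
$$\mu_{t+2^j}(B)\ge\frac b2\quad\text{and}\quad\mathrm{Var}_{t+2^j}\big(\mu_{t+2^{\max I}}(B)\big)\le\frac{b^2}{32|I|}. \tag{15}$$
- A node is *free* if it is settled at no scale.
- A node of $T_{t'}$ is *ready* if, for every non-exceptional $j\in\mathcal S$, all its ancestors at scale $j$ from it are settled at scale $j$.

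Condition (15) defines a closed set of values of $X$. Readiness depends only on $X_{\le a(t')}$, since the times involved satisfy $t+2^j\le t'-k$.

**Proposition 5.** *For some deterministic schedule,*
$$\sum_B\Pr[B\text{ is heavy, fresh and ready}]\ge b\,\ell\,4^{-n}(J+1)^{-n'} .$$

*Proof.* We build a schedule from $(t',X)$ that makes every heavy node of $T_{t'}$ ready, and then fix its most useful value.

*Exceptional scales.* Declare $j$ exceptional if some heavy $B'\in T_{t'}$ has an ancestor $B\in T_t$ at scale $j$ with $\mu_{t+2^j}(B)<b/2$. The depth $t$ lies in one of the four intervals $(s-2^{j-1},s]$ with $s=t'-2^{j+1}-i2^{j-1}$ and $0\le i\le3$.

Let $A$ be the ancestor of $B'$ at depth $s$. Then $\mu_{t+2^j}(A)<b/2$ and $\mu_{t'}(A)\ge b$. So, by time $t'$, the martingale $\mu_\tau(A)$ moves at least $b/4$ away from its value at time $s+2^{j-1}$. Kolmogorov's inequality, summed over $A\in T_s$, and (14) give
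$$\Pr[j\text{ is exceptional}]\le64b^{-2}\,\nu[2^{j-1},2^{j+2}).$$
By (13), the expected number of exceptional scales is at most $576/b^2$. It exceeds $n'$ with probability at most $b/2$.

*A maximal inequality.* Fix an interval $I=\{j_0,\dots,j_1\}$ of scales. Put $s_0=t'-2^{j_1+2}$, $H=t'+2^{j_1}$ and $\bar r=3\cdot2^{j_1}$. For integers $2^{j_0}\le r\le\bar r$, let
$$s(r)=t'-r-\lceil r/3\rceil,\qquad U_r=\mathbb E\big[Q(s_0,H)\mid X_{\le t'-r}\big]-Q(s(r),t'-r).$$
Since $s(r)\ge s_0$, we have $U_r\ge0$.

Let $B\in T_t$, where $t$ and $t'$ are at scale $j\in I$. Put $\tau=t+2^j$ and $r=t'-\tau$. Then $2^j\le r<3\cdot2^j$ and $s_0\le t\le s(r)$. Hence
$$\mathrm{Var}_\tau\big(\mu_{t+2^{j_1}}(B)\big)\le\mathbb E_\tau Q(t,t+2^{j_1})-Q(t,\tau)\le U_r. \tag{16}$$

Time runs forward as $r$ decreases. The submartingale property gives $\mathbb E[U_{r-1}\mid X_{\le t'-r}]\le U_r+\Delta_r$, where
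$$\Delta_r=Q(s(r),t'-r)-Q(s(r-1),t'-r)\ge0 .$$
By optional stopping, $y\Pr[\max_rU_r\ge y]\le\mathbb EU_{\bar r}+\sum_r\mathbb E\Delta_r$ for every $y>0$.

Now apply (14). The term $U_{\bar r}$ uses the lags in $[2^{j_1},5\cdot2^{j_1})$. The term $\Delta_r$ uses those in $[\lceil(r-1)/3\rceil-1,\lceil r/3\rceil)$. These lie in $[2^{j_0-2},2^{j_1})$, and each occurs for at most four values of $r$. Therefore
$$\Pr\Big[\max_rU_r>\frac{b^2}{32|I|}\Big]\le\frac{128|I|}{b^2}\,\nu[2^{j_0-2},2^{j_1+3}). \tag{17}$$

*Epochs.* Start from $\mathcal S$. Recursively halve an interval, by a fixed rule and as evenly as possible, whenever it has at least two elements and the event in (17) occurs. The final intervals are the epochs. They satisfy the required variance conditions in (15): by (16) in general, and trivially for singletons.

At depth $i$ of this recursion there are at most $2^i$ possible intervals to split, each of size at most $2J/2^i$. A lag occurs in (17) for at most five of them. By (13), the expected number of splits is at most
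$$\sum_{i\ge0}\min\Big\{2^i,\ \frac{3840\,\delta J}{b^22^i}\Big\}\le\frac{250\sqrt{\delta J}}b .$$
So there are more than $n$ epochs with probability at most $b/2$.

Combine these bounds with Proposition 4. With probability at least $b$, we obtain a schedule for which $T_{t'}$ has a heavy, fresh and ready node. There are at most $4^n$ binary splitting trees with at most $n$ leaves, and at most $(J+1)^{n'}$ exceptional sets. The claim follows by the pigeonhole principle. ∎

Fix this schedule. The next statement produces the transition regions, losing only a constant factor per epoch.

**Proposition 6.** *For every node $B$,*
$$\beta\,\Pr[B\text{ is heavy, fresh and ready}]\le\pi L\;\mathbb E\big[f_B\,\mathbf 1_{B\text{ is ready and free}}\big].$$

*Proof.* Let $B\in T_t$ and $a=a(t)$. If $a=t$, the left side is zero. Otherwise, take independent copies $Y,Y'$ of $(X_{a+1},\dots,X_t)$. For $0\le\omega\le\pi/2$, let $X^\omega$ be $X$ with these coordinates replaced by $Y\cos\omega+Y'\sin\omega$. Write $m_\tau(\omega)$ for $\mu_\tau(B)$ evaluated at $X^\omega$. Let $\mathcal E$ be the event that $B$ is heavy, fresh and ready at $X^{\pi/2}$.

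Condition on $X_{\le a},Y,Y'$, assume $\mathcal E$, and reveal the later coordinates in order. Keep a marker, initially at $\pi/2$. At each time $t+2^j$ with $j\in\mathcal S$, consider the values of $\omega$, up to the marker, at which $B$ is settled at scale $j$. If there are any, *move* the marker to the least one. Let $\omega^*$ be the final position. By construction, $B$ is free at $X^\omega$ for every $\omega<\omega^*$.

Consider an epoch $I$, ending at time $H=t+2^{\max I}$. Let $\omega_{\rm in}$ and $\omega_{\rm out}$ be the positions before and after it, and let $\mathcal M$ be the event that a move occurs during it. Call a move to $\omega$ *bad* if $m_H(\omega)<b/4$.

By (15) and Chebyshev's inequality, each move is bad with conditional probability at most $1/(2|I|)$. Hence a bad move occurs with probability at most $\Pr[\mathcal M]/2$. Since $m_H\le1$,
$$\mathbb E\,m_H(\omega_{\rm out})\ge\frac b8\Pr[\mathcal M]+\mathbb E\big[m_H(\omega_{\rm in})\mathbf 1_{\mathcal M^c}\big]\ge\frac b8\,\mathbb E\,m_H(\omega_{\rm in}).$$
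At a position already chosen, $m_\tau$ is a martingale. Iterating over the epochs gives $\mathbb Ef_B(X^{\omega^*})\ge b(b/8)^n$. By Jensen's inequality, $\mathbb Ef_B(X^{\omega^*})^2\ge2\beta$.

Now remove the conditioning. The event $\mathcal E$ depends only on $X_{\le a}$ and $Y'$, so freshness gives $\mathbb E[\mathbf 1_{\mathcal E}f_B(X^0)^2]\le\beta\Pr[\mathcal E]$. Readiness does not depend on $\omega$. Therefore
$$\beta\Pr[\mathcal E]\le\int_0^{\pi/2}\mathbb E\Big[\mathbf 1_{B\text{ is ready and free at }X^\omega}\;2f_B(X^\omega)\,\Big|\frac{d}{d\omega}f_B(X^\omega)\Big|\Big]\,d\omega .$$
For fixed $\omega$, the vector $X^\omega$ has the law of $X$. Its velocity is an independent standard Gaussian on the rotated coordinates. The conditional mean of the absolute derivative is thus at most $L$, which proves the claim. ∎

### C. Overall bound

**Proposition 7.** *There is an absolute constant $C_1$ such that, if $\Gamma(f)\ge1-\delta$ and $\ell\ge\ell_0(\delta)$, then*
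$$L\ge\ell\,\exp\big(-C_1(1-\delta)^{-3}\sqrt{\delta\ln\ell}\big).$$

*Proof.* Fix $X$ and a root-to-leaf path, and consider the depths of its ready and free nodes. No two of them are at a non-exceptional scale of $\mathcal S$. Otherwise the readiness of the deeper node would contradict the freeness of the other.

Cover these depths by windows, going down through the scales. Consider a window of length $2^{j+2}$. If $j$ is a non-exceptional scale of $\mathcal S$, the depths in it fit into one window of length $2^{j+1}$. Otherwise, use two such windows. Stop once $2^j<k$, when the windows have length less than $4k$.

Doubling occurs at the exceptional scales, and at no more than $\log_2(8/\delta)$ scales above $\mathcal S$. So the path has at most $32k2^{n'}/\delta$ ready and free nodes. Averaging over a path drawn from $f(X)$ gives
$$\sum_Bf_B\,\mathbf 1_{B\text{ is ready and free}}\le32k2^{n'}/\delta .$$
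Propositions 5 and 6 now yield
$$\beta\,b\,\ell\,4^{-n}(J+1)^{-n'}\le32\pi L\,k\,2^{n'}/\delta .$$
For large $\ell$ we have $\ln(4^n/\beta)=O(b^{-3}\sqrt{\delta J})$. The remaining factors, apart from $\ell$ and $L$, have logarithm $O_\delta(\ln J)$. ∎

## IV. Results

**Hardness.** We now convert Proposition 7 into Theorem 1(b), following the method of [9]. We need two standard ingredients.

A Unique Games instance is a biregular bipartite graph $(\mathcal U,\mathcal V)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\Lambda$ satisfies $uv$ if $\pi_{uv}(\Lambda(v))=\Lambda(u)$. The conjecture states that, for every $\zeta_0>0$ and some $R$, it is NP-hard to distinguish instances where a fraction $1-\zeta_0$ of the edges can be satisfied from those where at most $\zeta_0$ can.

Let $\Omega$ be a finite set with the uniform measure, and fix an orthonormal basis of $L^2(\Omega)$ containing the constant $1$. A function on $\Omega^R$ is a multilinear polynomial in the nonconstant basis functions of its coordinates. The noise operator $\mathsf T_\sigma$ multiplies terms of degree $i$ by $\sigma^i$. The *degree-$d$ influence* of a coordinate is the sum of the squared coefficients of the terms of degree at most $d$ that involve it.

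The invariance principle [10, Thm. 3.20] gives the following. For all $\Omega$, $\sigma\in(0,1)$ and $\iota>0$, there are $d,\tau>0$, independent of $R$, with this property. Suppose that $\varphi:\Omega^R\to[0,1]$ has all degree-$d$ influences at most $\tau$. Then the polynomial $P$ of $\mathsf T_\sigma\varphi$, evaluated at independent standard Gaussians, satisfies $\mathbb E\,\mathrm{dist}(P,[0,1])^2\le\iota$.

*Proof of Theorem 1(b).* Put $q=1-\delta$, $\zeta=\delta q/10$, $K=\lceil\max\{4/\varepsilon,1/\zeta\}\rceil$ and $\Omega=[K]^\ell$. View $\Omega$ as the leaves of the $K$-ary tree of depth $\ell$. For large $\ell$ we have $\varepsilon<1$ and $1/\ell\le\zeta$.

The data points are the pairs $(v,x)\in\mathcal V\times\Omega^R$. The weight of a constraint is its probability in the following experiment.

1. Choose $u\in\mathcal U$, two independent neighbors $v,v'$, a layer $t\in\{1,\dots,\ell-1\}$ and $x\in\Omega^R$, all uniformly.
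2. Form $y\in\Omega^R$ independently in each coordinate. With probability $1-\varepsilon/2$, copy the first $t$ digits of $x_i$ and draw the other digits uniformly. Otherwise draw $y_i$ uniformly.
3. Require $(v,x\circ\pi_{uv})$ and $(v',y\circ\pi_{uv'})$ to be together in layer $t$ and apart in layer $t+1$.

The two points coincide with probability at most $1/K$. We delete these unsatisfiable constraints and renormalize.

*Completeness.* Suppose that $\Lambda$ satisfies a fraction $1-\zeta_0$ of the edges. Send $(v,x)$ to the leaf $x_{\Lambda(v)}$ and cluster by prefixes. The violation is at most $2\zeta_0+\varepsilon/2+1/K$, which is at most $\varepsilon$ when $\zeta_0\le\varepsilon/8$.

*Soundness.* Suppose that some hierarchy satisfies weight at least $q$. Give each cluster of each layer an independent random digit in $[K]$, and send each point to its sequence of digits. A satisfied constraint stays satisfied with probability $1-1/K$. So some assignment of points to leaves passes the experiment with probability at least $q-2\zeta$.

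Let $f^u(x)$ be the distribution of the leaf of $(v,x\circ\pi_{uv})$ for a random neighbor $v$ of $u$. Define $\Gamma$ on $\Omega^R$ by the last expression in (12), where $\mathbb E_t$ now conditions on the first $t$ digits of every coordinate. Put $\sigma=(1-\varepsilon/2)^{1/4}$.

The transition operator from $x$ to $y$ is $\mathsf T_{\sigma^2}\mathbb E_t\mathsf T_{\sigma^2}$. Accounting for the omitted layer $t=0$, the average of $\Gamma(\mathsf T_{\sigma^2}f^u)$ over $u$ is at least $q-3\zeta$. Hence a fraction at least $\zeta$ of the vertices $u$ satisfy
$$\Gamma(\mathsf T_{\sigma^2}f^u)\ge q-4\zeta. \tag{18}$$

We claim that, for suitable $d$ and $\tau$, each such $u$ has a leaf $B$ for which $f^u_B$ has a degree-$d$ influence exceeding $\tau$. Suppose not.

Choose the basis of $L^2(\Omega)$ so that each nonconstant element has a *level* $s$: it depends only on the first $s$ digits, and has mean zero given the first $s-1$. Replace the basis functions of all coordinates by independent Gaussians, and collect those of level $s$ into $X_s$. In both spaces, $\mathbb E_t$ retains exactly the monomials whose factors all have level at most $t$. The substitution therefore preserves $\Gamma$. It turns $\mathsf T_\sigma$ into the Ornstein–Uhlenbeck operator.

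Let $P$ be the Gaussian version of $\mathsf T_\sigma f^u$, and let $\tilde P$ be its projection onto the simplex. The leaf coordinates of $P$ sum to one, so its distance to the simplex is at most twice the sum of their negative parts. By the invariance principle, $\|P-\tilde P\|_2$ is as small as we wish. As $\Gamma$ is a bounded quadratic form, we may choose $d,\tau$ so that $f=\mathsf T_\sigma\tilde P$ satisfies
$$\Gamma(f)\ge q-5\zeta=1-\delta',\qquad\text{where }\delta'\le\tfrac32\delta\text{ and }1-\delta'\ge\tfrac12q .$$

Each $\tilde P_B$ takes values in $[0,1]$. Differentiating the Gaussian kernel shows that $f_B$ is smooth, with
$$|\nabla f_B|\le(1-\sigma^2)^{-1/2}\le2/\sqrt\varepsilon=2\ell\exp\big(-\tfrac C2q^{-3}\sqrt{\delta\ln\ell}\big).$$
For $C=22C_1$ and large $\ell$, this contradicts Proposition 7 applied with $\delta'$. The claim follows.

Label each $u$ satisfying (18) by such an influential coordinate $i$. Influences are convex and at most $1$. So, for a fraction at least $\tau/2$ of the neighbors $v$, the coordinate $\pi_{uv}^{-1}(i)$ has degree-$d$ influence at least $\tau/2$ on some leaf indicator of $v$.

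Each $v$ has at most $2K^\ell d/\tau$ coordinates with this property. Label $v$ by a random one of them, or arbitrarily if there is none. In expectation, this satisfies a fraction at least $\zeta\tau^2/(4K^\ell d)$ of the edges. This constant does not depend on $R$, so we may take $\zeta_0$ smaller than it. The vertical case follows.

For the horizontal case, replace each vertical constraint by its must-link and its cannot-link, each with half the weight. No hierarchy violates both, so every violation is exactly halved. ∎

**A first example.** Consider the 75% target of [1], with horizontal constraints. Apply part (a) with $\delta=1/4$ and part (b) with $\delta=1/2$. Three quarters of the total weight can be satisfied efficiently, in expectation, up to a conflict rate $\ell^{-2}e^{c'\sqrt{\ln\ell}}$. The same task is UG-hard at conflict rate $\ell^{-2}e^{C'\sqrt{\ln\ell}}$. Here $c'$ and $C'$ are positive absolute constants. The hardness applies in particular to every method that builds a dendrogram and then cuts it, and to the stronger goal of reaching 75% in each layer.

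**Comparisons.** Part (a) exceeds the $\ell^{-2}$ guarantee of plain hyperplane rounding by more than any power of $\ln\ell$. Unlike the guarantees for weighted instances in [4], [5], it does not deteriorate with the number of points.

A vertical constraint prescribes an exact ultrametric distance. Letting $\delta$ approach $1$ in part (b) thus recovers [5, Thm. 5.1], while Theorem 1 also locates the conflict rate at which this hardness begins. The same limit shows that, for horizontal constraints, it is UG-hard to beat the trivial approximation ratio $1/2$ by a constant independent of $\ell$.

## V. Conclusions

We determined how much inconsistency layer-based constrained clustering can absorb. Under the Unique Games Conjecture, for every fixed nontrivial target, the threshold is $\ell^{-2}\exp(\Theta(\sqrt{\ln\ell}))$. For an allowed violation $\delta\le1/4$ and large $\ell$, the exponent is $\Theta(\sqrt{\delta\ln\ell})$ with absolute constants.

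The result is asymptotic, and the constants of the rounding are too small to matter at practical depths. Finding the exact constant in the exponent, and combining the guarantee with a data-fitting objective, remain open.
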